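# FINITE APPROXIMATION OF DISCOUNTED DECISION PROCESSES WITH UNBOUNDED REWARDS: SHARP LOWER BOUNDS UNDER A FIRST MOMENT CONDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Countable state decision processes with discount factor \(\beta\) and at most \(K\) actions per state are considered under Harrison's first moment condition, which lets the expected absolute reward grow by a constant each period. We study procedures, deterministic or Monte Carlo, whose estimates of the optimal return from a given state each use finitely many data. No uniform rate of convergence is possible, so we measure how much the estimates must be revised. Among convergent procedures, the least worst-case total variation is exactly Harrison's bound on the return with \(\beta\) replaced by \(\beta K\), and is infinite if \(\beta K\ge1\). The least worst-case number of revisions exceeding \(\varepsilon\) is found, up to constant factors, for all \(\beta\) and \(K\). Finite-state truncation attains both bounds. An estimator unbiased on the whole class exists if and only if \(\beta K<1\). The same threshold governs successive approximations on a random tree, for which we also find the exact critical sample size under a higher moment condition. Under Harrison's alternate, signed condition, revisions cannot be bounded and no unbiased estimator exists, even with one action.

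## 1. Introduction

Blackwell's theory of discounted dynamic programming [4] requires bounded rewards. Harrison [10] showed that it is enough for the expected absolute reward to increase by at most a constant \(d\) per period. If the absolute reward in the initial state is at most \(x\), every return is then bounded in absolute value by

\[
H(\beta)=\sum_{n\ge0}\beta^n(x+nd)=\frac{x}{1-\beta}+\frac{\beta d}{(1-\beta)^2},
\]

a stationary optimal policy exists, and successive approximations converge geometrically. He also gave an alternate condition on the signed rewards, developed further in [11]. Lippman [17] and van Nunen and Wessels [19] extended the theory with more general weight functions.

On a countable state space, however, one step of successive approximations already involves infinite sums. An actual computation must truncate or sample. Convergence of finite-state approximations was proved by Fox [8] and, for unbounded rewards, by White [21] and Cavazos-Cadena [6]. Lee et al. [16] give a simplex method. Random trees were introduced by Broadie and Glasserman [5] for finite-horizon stopping, and by Kearns, Mansour and Ng [14] for bounded discounted rewards. Beck et al. [3] prove mean square error bounds for a multilevel scheme that admits certain unbounded rewards. Unbiased estimators are given by Cui et al. [7] for uncontrolled discounted costs, and by Zhou et al. [22] for finite-horizon stopping under regularity conditions and more than two moments.

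This paper determines how much of Harrison's computational conclusion survives when each estimate uses finitely many data. A bound on a mean does not say how far out the mass lies, so there is no uniform rate of convergence. This is the phenomenon of Bahadur and Savage [2]. As is done in ergodic theory when rates fail (see [1]), we therefore count fluctuations.

Sections 2 and 3 treat models with at most \(K\) actions per state. They show that the least worst-case total variation of a convergent sequence of estimates is exactly \(H(\beta K)\), read as \(+\infty\) when \(\beta K\ge1\). The least worst-case number of revisions exceeding \(\varepsilon\) has, as \(\varepsilon\to0\), the order

\[
\psi(\varepsilon)=
\begin{cases}
\varepsilon^{-1}, & \beta K<1,\\[2pt]
\varepsilon^{-1}\log^2(1/\varepsilon), & \beta K=1,\\[2pt]
\big(\varepsilon^{-1}\log(1/\varepsilon)\big)^{\kappa}, & \beta K>1,
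\end{cases}
\qquad \kappa=\frac{\log K}{\log(1/\beta)} .
\]

For \(K\ge2\), the same order gives the number of times a recommended decision must be changed before it is \(\varepsilon\)-optimal. Plain truncation attains all of these bounds. The lower bounds hold even for randomized procedures that know the whole transition law.

Section 4 turns to simulation. An estimator unbiased on the whole class exists if and only if \(\beta K<1\). When \(\beta K\ge1\), there is also one model on which the random tree diverges with its depth for every sample size \(N\). If increases in the absolute reward have a bounded moment of order \(q>1\), the exact condition for the tree to converge on every model becomes \(\beta^qK<N^{q-1}\).

Section 5 treats the signed condition. It gave Harrison the stronger convergence theorem, but for finite computation it proves to be the weaker hypothesis. Section 6 discusses the scope of the examples.

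To our knowledge these results are new, although several tools are not. Comparison with uniformly random actions appears in [13]. Forcing a procedure to commit itself before altering unseen data goes back at least to Gold [9], and is related to the oscillation ranks of Kechris and Louveau [15]. Removing bias by randomizing a telescoping series is due to McLeish [18] and Rhee and Glynn [20]. The exponent \(\kappa\) also occurs in the cost of deterministic tree search [12].

## 2. Finite-State Truncation

Fix \(0<\beta<1\), an integer \(K\ge1\), and numbers \(d>0\) and \(x\ge0\). A *model* has an enumerated countable state space \(S\), an initial state \(o\), action sets \(A_s\), rewards \(r(s,a)\) and transition probabilities \(p(t|s,a)\). Stopping, if allowed, is represented by an absorbing state with no reward. Put \(\varphi(s)=\max_a|r(s,a)|\). Let \(\mathcal M\) be the class of models satisfying the following.

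**Assumptions:**

(i) \(1\le|A_s|\le K\) for all \(s\), and \(\varphi(o)\le x\).

(ii) \(\sum_t p(t|s,a)\varphi(t)\le|r(s,a)|+d\) for all \(s\) and \(a\in A_s\).

Assumption (ii) is equivalent to the pair of assumptions in section 2 of [10].

A policy \(\pi\) is a sequence of decision rules. The states are \(X_0=o,X_1,\ldots\), the expected discounted return is \(v(\pi)\), and \(v=\sup_\pi v(\pi)\). With \(m_n=x+nd\), induction gives

\[
E_\pi\varphi(X_n)\le m_n. \tag{1}
\]

We write

\[
H_L=\sum_{n=0}^{L}(\beta K)^nm_n,\qquad \delta_L=\sum_{n>L}\beta^nm_n ,
\]

so that \(H_L\uparrow H(\beta K)\) and \(\delta_L\downarrow0\).

A *procedure* knows \(\beta,K,d,x\), may randomize, and learns about the model by adaptive queries. A query returns the actions and rewards of one state, or one transition probability, or one independent draw from some \(p(\cdot|s,a)\). The procedure announces \(Y_1,Y_2,\ldots\), each after almost surely finitely many queries. There is no other limit on its work. It *converges* on a model if \(Y_k\to v\) in probability.

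With \(Y_0=0\), let

\[
\mathrm{TV}(Y)=\sum_{k\ge1}|Y_k-Y_{k-1}|.
\]

Let \(R_\varepsilon(Y)\), the number of *\(\varepsilon\)-revisions*, be the supremum of those \(J\) for which there are indices \(k_1<l_1\le k_2<\cdots\le k_J<l_J\) with every \(|Y_{l_i}-Y_{k_i}|>\varepsilon\).

For comparison, let \(T\) be the optimal return operator. Since \(T^n0\) is the optimal \(n\)-period return, (1) gives \(|T^{n+1}0(o)-T^n0(o)|\le\beta^nm_n\). Exact successive approximations thus have total variation at most \(H(\beta)\).

We use two families of approximating problems, indexed by \(k=0,1,\ldots,\infty\).

- *Truncation* stops the process as soon as it is outside \(S_k\), the set of the first \(k\) states.
- *Clipping* replaces \(r\) by \(\max(-k,\min(r,k))\).

In either family, let \(v_k(\pi)\) be the return in the \(k\)th problem and \(v_k=\sup_\pi v_k(\pi)\). Then \(v_0=0\) and \(v_\infty=v\). Announcing the truncated values is a deterministic procedure. Clipping will be needed in section 4. Put

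\[
D(k,l)=\sup_\pi|v_l(\pi)-v_k(\pi)|\ \ge\ |v_l-v_k|.
\]

**Lemma 1:** For each model in \(\mathcal M\), either family, and each \(L\), there is a nondecreasing function \(W:\{0,1,\ldots,\infty\}\to[0,H_L]\) such that \(W(k)\to W(\infty)\) and

\[
D(k,l)\le\delta_L+W(l)-W(k)\qquad(k\le l\le\infty).
\]

**Proof:** Let \(\Phi_{n,k}\) be \(\varphi(X_n)1\{X_0,\ldots,X_n\in S_k\}\) for truncation, and \(\min(\varphi(X_n),k)\) for clipping. It increases to \(\varphi(X_n)\) with \(k\). The rewards credited at time \(n\) in problems \(k\) and \(l\) differ by at most \(\Phi_{n,l}-\Phi_{n,k}\). By (1), the times \(n>L\) contribute at most \(\delta_L\) to \(D(k,l)\).

Let \(\bar E\) refer to the chain with transition matrix \(\bar P(s,t)=|A_s|^{-1}\sum_ap(t|s,a)\), which also satisfies (1). Since \(p(t|s,a)\le K\bar P(s,t)\), every policy satisfies

\[
E_\pi[\Phi_{n,l}-\Phi_{n,k}]\le K^n\bar E[\Phi_{n,l}-\Phi_{n,k}].
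\]

Take \(W(k)=\sum_{n\le L}(\beta K)^n\bar E\,\Phi_{n,k}\) and use monotone convergence. Q.E.D.

**Theorem 2:** For each model in \(\mathcal M\) and either family:

a) \(v_k\to v\) and \(\mathrm{TV}((v_k))\le H(\beta K)\).

b) If \(\delta_L<\varepsilon\), then \(R_\varepsilon((v_k))\le H_L/(\varepsilon-\delta_L)\).

c) Begin with any policy. At stage \(k\), keep the current policy \(\pi\) unless \(v_k-v_k(\pi)>\varepsilon\), and in that case replace it by one optimal for problem \(k\). If \(\delta_L<\varepsilon/2\), at most \(H_L/(\varepsilon/2-\delta_L)\) replacements occur, and the final policy satisfies \(v(\pi)\ge v-\varepsilon\).

**Proof:** a) Lemma 1 gives \(\limsup_kD(k,\infty)\le\delta_L\) and \(\sum_{k<J}D(k,k+1)\le J\delta_L+H_L\). Let \(L\to\infty\) and then \(J\to\infty\).

b) During each \(\varepsilon\)-revision, \(W\) increases by more than \(\varepsilon-\delta_L\).

c) The initial policy is optimal for problem 0. If \(\pi\) is optimal for problem \(k\) and is replaced at stage \(l\), then \(\varepsilon<v_l-v_l(\pi)\le2D(k,l)\). Hence \(W(l)-W(k)>\varepsilon/2-\delta_L\), which gives the count. The final policy satisfies \(v_k-v_k(\pi)\le\varepsilon\) for all large \(k\), and \(D(k,\infty)\to0\). Q.E.D.

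## 3. Lower Bounds for Arbitrary Procedures

The factor \(K^n\) in Lemma 1 comes from a crude comparison. We now show that no procedure can avoid it.

All examples in this section have the same transition law. The states are the finite strings

\[
s=(a_1,i_1)\cdots(a_n,i_n),\qquad a_l\in\{1,\ldots,K\},\quad i_l\in\{1,2,\ldots\},
\]

and \(o\) is the empty string. Action \(a\) leads from \(s\) to \(s(a,i)\) with probability \(2^{-i}\). Call \(n\) the *level* of \(s\), call \(a_1\cdots a_n\) its *word*, and call \(\max_li_l\) its *height*. The height of \(o\) is zero.

Put \(\mu(s)=2^{-(i_1+\cdots+i_n)}\). These weights sum to one over the states with a given word, and any policy visits \(s\) with probability \(\mu(s)\) or \(0\). Rewards will depend on the state alone. Since the transition law is fixed, it may be disclosed to the procedure in advance.

**Lemma 3:** Suppose that any integers \(1\le j_1<j_2<\cdots\) determine reward functions \(r_0,r_1,\ldots\), where \(r_i\) depends only on \(j_1,\ldots,j_i\) and agrees with \(r_{i-1}\) at all states of height less than \(j_i\). Suppose that for a given procedure and fixed sets \(C_0,C_1,\ldots\), whatever the integers,

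\[
\lim_{k\to\infty}P_{r_i}(Y_k\in C_i)=1\quad\text{for each }i.
\]

Given \(\eta_i>0\), one can choose the integers, and indices \(0<k_0<k_1<\cdots\), so that \(r=\lim r_i\) satisfies

\[
P_r(Y_{k_i}\in C_i)\ge1-2\eta_i\quad\text{for all }i.
\]

The same holds for a finite sequence, with \(r\) its last member.

**Proof:** Suppose \(j_1,\ldots,j_i\) have been chosen. Choose \(k_i\), larger than the earlier indices, with \(P_{r_i}(Y_{k_i}\in C_i)\ge1-\eta_i\). Only finitely many queries precede this announcement. We can therefore choose \(j_{i+1}\), larger than the earlier integers, so that under \(r_i\), with probability at least \(1-\eta_i\), all those queries concern states of height less than \(j_{i+1}\).

All later reward functions agree with \(r_i\) on such states. Thus the pointwise limit \(r\) exists and agrees with \(r_i\) there. Run the procedure on \(r\) and on \(r_i\) with the same random numbers. On the event just described, the two runs coincide through announcement \(k_i\). Q.E.D.

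We apply the lemma to the following construction. Fix positive integers \(g_1,g_2,\ldots\). Let \(r_0\) equal \(x\) at \(o\) and zero elsewhere. Treat the levels \(n=1,2,\ldots\) in turn. At level \(n\), make \(g_n\) passes through the \(K^n\) words of length \(n\), listed so that their first letters run \(1,\ldots,K,1,\ldots,K\), and so on.

Each time a word \(u=u'a\) comes up, make two *moves*, first with \(\sigma=+1\) and then with \(\sigma=-1\). The \(i\)th move overall produces \(r_i\) by setting

\[
r\big(s(a,j_i)\big)=\sigma\,2^{j_i}\,\frac{|r(s)|+d}{2g_n}\qquad\text{for every }s\text{ with word }u'. \tag{2}
\]

Only states of height at least \(j_i\) are changed, and no state is changed twice. Put \(\Delta_n=\beta^nm_n/(2g_n)\).

**Lemma 4:** For every choice of \(j_1<j_2<\cdots\):

a) Each \(r_i\) is bounded. Each \(r_i\), and also their limit, defines a model in \(\mathcal M\).

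b) Under \(r_0\), and after each negative move, every policy has return \(x\).

c) After a positive move on a word \(u\) of length \(n\), we have \(v=x+\Delta_n\). Every policy whose first action is not the first letter of \(u\) has return \(x\).

**Proof:** a) Boundedness follows from (2) by induction. Let \(s\) have word \(u'\). Its reward is final before any move on \(u'a\) is made. Each of those \(2g_n\) moves adds \((|r(s)|+d)/(2g_n)\) to \(\sum_i2^{-i}|r(s(a,i))|\). Hence (ii) always holds, and it holds with equality at \((s,a)\) once level \(n\) is complete.

b) A positive move and the following negative move make opposite contributions to \(\sum_i2^{-i}r(s(a,i))\). After a negative move, therefore, the expected next reward is zero for every state and action.

c) The equality in (a) shows by induction that, for every word \(w\) of a completed level \(l\),

\[
\sum_{s\text{ with word }w}\mu(s)|r(s)|=m_l.
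\]

After a positive move on \(u=u'a\), the expected next reward is \((|r(s)|+d)/(2g_n)\) when \(s\) has word \(u'\) and the action is \(a\). It is zero otherwise. No policy can thus earn more than

\[
x+\beta^n\frac{m_{n-1}+d}{2g_n}=x+\Delta_n .
\]

A policy that plays the letters of \(u\) in order earns this amount. A policy that starts differently earns \(x\). Q.E.D.

Define

\[
g_n(\varepsilon)=\Big\lceil\frac{\beta^nm_n}{2\varepsilon}\Big\rceil-1,\qquad G(\varepsilon)=\sum_{n\ge1}K^ng_n(\varepsilon).
\]

The sum has finitely many nonzero terms. Call an action at \(o\) *\(\varepsilon\)-optimal* if some policy beginning with it has return at least \(v-\varepsilon\).

**Theorem 5:** Let \(\varepsilon>0\) and \(0<\eta<1\). In (a) and (b), consider any procedure that converges on every model of \(\mathcal M\) with bounded rewards.

a) If \(\beta K<1\), there is a model in \(\mathcal M\) on which \(\mathrm{TV}(Y)\ge H(\beta K)-\eta\) with probability at least \(1-\eta\). If \(\beta K\ge1\), there is one on which \(\mathrm{TV}(Y)=\infty\) almost surely.

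b) There is a model in \(\mathcal M\), with bounded rewards, on which \(R_\varepsilon(Y)\ge2G(\varepsilon)\) with probability at least \(1-\eta\).

c) Let \(K\ge2\). Consider instead a procedure that announces actions at \(o\). Suppose that on every model of \(\mathcal M\) with bounded rewards, its announcement is \(\varepsilon\)-optimal with probability tending to one. Then on some such model it changes its announcement at least \(G(\varepsilon)-1\) times, with probability at least \(1-\eta\).

**Proof:** Let \(c_i\) be the optimal return under \(r_i\). By Lemma 4 it does not depend on the integers \(j_l\). Choose \(\eta_i>0\) with \(\sum\eta_i\le\eta/2\). For (a) and (b), apply Lemma 3 with \(C_i=[c_i-\eta_i,c_i+\eta_i]\). With probability at least \(1-\eta\), all the events \(Y_{k_i}\in C_i\) occur. By the Borel–Cantelli lemma, almost surely all but finitely many occur.

a) Take every \(g_n=1\) and use all levels. Level \(n\) has \(2K^n\) moves, each changing the optimal return by \(\beta^nm_n/2\). Hence

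\[
c_0+\sum_{i\ge1}|c_i-c_{i-1}|=x+\sum_{n\ge1}(\beta K)^nm_n=H(\beta K).
\]

Replacing each \(c_i\) by a point of \(C_i\) loses at most \(2\sum\eta_i\le\eta\). Both assertions follow.

b) Take \(g_n=\max(1,g_n(\varepsilon))\), and stop after the last level with \(g_n(\varepsilon)\ge1\). At each level with \(g_n(\varepsilon)\ge1\) we have \(\Delta_n>\varepsilon\). These levels contain \(2G(\varepsilon)\) moves. If the \(\eta_i\) are small enough, each such move gives an \(\varepsilon\)-revision.

c) Use the construction in (b), but let \(C_i\) be the set of \(\varepsilon\)-optimal actions under \(r_i\). By Lemma 4 this set does not depend on the integers \(j_l\). After each of the \(G(\varepsilon)\) positive moves with \(\Delta_n>\varepsilon\), it contains only the first letter of the word concerned. Successive letters of this kind differ, by the order in which the words were listed. Q.E.D.

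The first move alone shows why there is no uniform rate. Fix \(k\) and take \(g_1=1\). For large \(j_1\), the announcement \(Y_k\) has nearly the same law under \(r_0\) and \(r_1\), although the optimal returns differ by \(\beta m_1/2\).

**Corollary 6:** Fix \(\beta,K,d,x\) and let \(\varepsilon\to0\). Then \(G(\varepsilon)\) has order \(\psi(\varepsilon)\), and for suitable \(L\) the bounds in Theorem 2(b) and (c) are \(O(\psi(\varepsilon))\). Thus truncation has the least possible worst-case order of \(\varepsilon\)-revisions and, for \(K\ge2\), of changes of decision.

**Proof:** Let \(\nu\) be the largest \(n\) with \(\beta^nm_n>2\varepsilon\). Then

\[
2\varepsilon<\beta^\nu m_\nu\le2\varepsilon/\beta,\qquad \nu\asymp\log(1/\varepsilon).
\]

The sequence \(\beta^nm_n\), \(n\ge1\), is log-concave. For small \(\varepsilon\) it therefore exceeds \(2\varepsilon\) throughout \(1\le n\le\nu\). Since \(y/2\le\lceil y\rceil-1\le y\) for \(y>1\),

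\[
\frac{H_\nu-x}{4\varepsilon}\le G(\varepsilon)\le\frac{H_\nu}{2\varepsilon}.
\]

Next, \(m_{\nu+i}\le(1+i)m_\nu\), so

\[
\delta_{\nu+c}\le\frac{2\varepsilon}{\beta}\sum_{i>c}(1+i)\beta^i\le\frac{\varepsilon}{4}
\]

for an integer \(c\) depending only on \(\beta\). With \(L=\nu+c\), both bounds in Theorem 2 are at most \(4H_{\nu+c}/\varepsilon=O(H_\nu/\varepsilon)\).

Finally, both \(H_\nu\) and \(H_\nu-x\) have order \(1\) if \(\beta K<1\), and order \(\nu^2\) if \(\beta K=1\). If \(\beta K>1\), their order is

\[
(\beta K)^\nu m_\nu\asymp\varepsilon K^\nu=\varepsilon(\beta^{-\nu})^\kappa\asymp\varepsilon(\nu/\varepsilon)^\kappa .
\]

Q.E.D.

## 4. The Extension to Monte Carlo Methods

The sampled form of successive approximations is the random tree of [5] and [14]. Fix a sample size \(N\ge1\). A node in state \(s\) has, for each \(a\in A_s\), \(N\) children whose states are drawn independently from \(p(\cdot|s,a)\). Distinct nodes use independent draws. At every node set \(\hat V_0=0\) and

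\[
\hat V_{n+1}=\max_{a\in A_s}\Big[r(s,a)+\frac{\beta}{N}\sum_{\text{children under }a}\hat V_n\Big].
\]

Unless otherwise stated, \(\hat V_n\) is evaluated at a root in state \(o\).

Let \(f\ge0\) be a function on the nodes of generation \(n\). Work back to the root, giving each node the maximum over its actions of the average value of the corresponding children. Call the value at the root \(Z_n[f]\). This functional is monotone, positively homogeneous and subadditive.

**Lemma 7:** Root the tree at \(s\) and put \(e_n(s)=E|\hat V_n-T^n0(s)|\).

a) For a model in \(\mathcal M\), we have \(|\hat V_{n+1}-\hat V_n|\le\beta^nZ_n[\varphi]\) and \(EZ_n[\varphi]\le K^n(\varphi(s)+nd)\).

b) For a model in \(\mathcal M\) and fixed \(n\), \(e_n(s)\to0\) as \(N\to\infty\).

c) For any model with at most \(K\) actions per state and \(|r|\le k\), we have \(e_n(s)\le CN^{-1/2}\), where \(C\) depends only on \(n,k,K,\beta\).

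**Proof:** The first inequality in (a) follows by induction. For the second, replace each maximum by a sum to obtain \(EZ_n[\varphi]\le K^n\bar P^n\varphi(s)\).

If \(t_1,\ldots,t_N\) are independent draws from \(p(\cdot|s,a)\), the recursion gives

\[
e_{n+1}(s)\le\sum_a\Big\{\sum_tp(t|s,a)e_n(t)+E\Big|\frac1N\sum_iT^n0(t_i)-E\,T^n0(t_1)\Big|\Big\}.
\]

By (a), \(e_n\) is bounded by a multiple of \(\varphi+1\) that does not depend on \(N\). Thus (b) follows by induction, dominated convergence and the law of large numbers in mean. In (c), the last expectation is at most \(k(1-\beta)^{-1}N^{-1/2}\), and induction again applies. Q.E.D.

An *estimator* is a procedure that makes one announcement \(U\). It is *unbiased* on a model if \(E|U|<\infty\) and \(EU=v\).

**Theorem 8:**

a) If \(\beta K\ge1\), any estimator unbiased on all models of \(\mathcal M\) with bounded rewards has \(E|U|=\infty\) on some model of \(\mathcal M\). Hence no estimator is unbiased on all of \(\mathcal M\).

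b) If \(\beta K<1\), then

\[
\inf_{U\text{ unbiased on }\mathcal M}\ \sup_{\mathcal M}\ E|U|=\frac{x}{1-\beta K}+\frac{\beta Kd}{(1-\beta K)^2}.
\]

The infimum is approached by estimators that use only rewards and simulated transitions, and whose expected number of queries is bounded over \(\mathcal M\).

**Proof:** Fix \(0<\eta<1\). Given an estimator \(U\), put \(U_0=0\). For \(k\ge1\), let \(U_k=U\) if at most \(k\) queries are made and \(|U|\le k\), and let \(U_k=0\) otherwise. Then \(\sum_kE|U_k-U_{k-1}|=E|U|\).

The variable \(U_k\) is bounded and can be generated with at most \(k\) queries. An average \(Y_k\) of a fixed, sufficiently large number of independent copies therefore satisfies \(E|Y_k-EU_k|\le\eta2^{-k}\) on every model. This procedure converges wherever \(U\) is unbiased, and on every model

\[
E\,\mathrm{TV}(Y)\le E|U|+2\eta. \tag{3}
\]

Theorem 5(a) now proves (a). On letting \(\eta\to0\), it also gives the lower bound in (b).

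For the upper bound, let \(v_k\) be the clipped values. In the \(k\)th clipped model, the optimal \(n\)-period return is within \(k\beta^n/(1-\beta)\) of \(v_k\). By Lemma 7(c), a random tree therefore gives an estimate \(Y_k\) with \(E|Y_k-v_k|\le\eta2^{-k}\). It uses at most \(Q_k\) queries, where \(Q_k\ge1\) can be taken increasing in \(k\) and independent of the model.

Independently choose an index \(I\ge1\) with probabilities \(\omega_k\) proportional to \(2^{-k}/Q_k\), and announce

\[
U=(Y_I-Y_{I-1})/\omega_I,\qquad Y_0=0.
\]

The expected number of queries is at most \(2\sum\omega_kQ_k<\infty\). By Theorem 2(a),

\[
E|U|=\sum_kE|Y_k-Y_{k-1}|\le H(\beta K)+2\eta.
\]

The series for \(EU\) thus converges absolutely, and it telescopes to \(\lim EY_k=v\). Q.E.D.

We next ask when the random tree converges without clipping. Let \(\mathcal M_1=\mathcal M\). For \(q>1\), let \(\mathcal M_q\) consist of the models in \(\mathcal M\) that also satisfy

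**Assumption (iii):** \(\ \sum_tp(t|s,a)\big[(\varphi(t)-\varphi(s))^+\big]^q\le d^q\) for all \(s\) and \(a\in A_s\).

The essential estimate limits the extent to which maximization can steer the tree toward rare transitions.

**Lemma 9:** Let \(0<\rho\le1\), and let \(\Gamma\subset S\times S\) satisfy \(\sum_{t:(s,t)\in\Gamma}p(t|s,a)\le\rho\) for all \(s,a\). At each node other than the root, let \(\chi\) indicate whether the pair (parent's state, own state) lies in \(\Gamma\). Then for \(0<\tau\le1\) and \(n\ge1\),

\[
EZ_n[\chi]\le C\rho^\tau\lambda^n,\qquad \lambda=\max\{1,(NK)^\tau/N\},\qquad C=12+24\log K.
\]

**Proof:** Since \(\chi\le1\), and since each maximum is at most the corresponding sum,

\[
EZ_n[\chi]\le\min(1,K^n\rho). \tag{4}
\]

This suffices if \(K=1\) or \(N=1\). Assume \(K,N\ge2\), and define \(\theta\) by \((NK)^\theta=N\). We claim that for all \(n\),

\[
EZ_n[\chi]\le C\rho^\theta. \tag{5}
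\]

For \(\tau\le\theta\), the lemma follows directly from (5). For \(\tau>\theta\), take the geometric mean of the bounds \(K^n\rho\) and \(C\rho^\theta\), giving the first the weight \(w=(\tau-\theta)/(1-\theta)\), and note that \(K^w=(NK)^\tau/N\).

In proving (5) we may assume \(\rho\le1/12\). Let \(h\ge0\) be the largest integer with \(\rho(NK)^h\le1/12\). Since \(K=(NK)^{1-\theta}\),

\[
\rho K^h\le\rho^\theta,\qquad N^{-h-1}\le12\rho^\theta. \tag{6}
\]

Thus (4) settles the case \(n\le h\).

Suppose \(n>h\). Set \(B_0=\chi\) in generation \(n\), and define upward

\[
B_{i+1}=\max_a\sum_{\text{children under }a}B_i .
\]

At the root, \(B_n=N^nZ_n[\chi]\). Let \(u_i\) be the supremum of \(\log Ee^{B_i}\), conditional on the parent's state and action if \(i=0\), and on the node's own state if \(i\ge1\). Then \(u_0\le2\rho\).

For nonnegative \(b_a\) we have \(e^{\max b_a}-1\le\sum_a(e^{b_a}-1)\). Conditional independence of the children therefore gives \(e^{u_{i+1}}-1\le K(e^{Nu_i}-1)\). Consequently

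\[
u_{i+1}\le NKu_ie^{Nu_i},\qquad u_{i+1}\le Nu_i+\log K. \tag{7}
\]

The first inequality implies \(u_i\le4\rho(NK)^i\) for \(i\le h\). Indeed, if this holds for all smaller indices, then

\[
N\sum_{l<i}u_l\le4\rho(NK)^i\le\tfrac13,
\]

and so \(u_i\le2\rho(NK)^ie^{1/3}\le4\rho(NK)^i\).

From \(h\) onward use the second inequality in (7). By Jensen's inequality,

\[
EZ_n[\chi]\le\frac{u_n}{N^n}\le\frac{u_h}{N^h}+(\log K)\sum_{i>h}N^{-i}\le4\rho K^h+2(\log K)N^{-h-1}.
\]

Now (6) gives (5). Q.E.D.

**Theorem 10:** Let \(q\ge1\).

a) If \(\beta^qK<N^{q-1}\), then on every model of \(\mathcal M_q\), \(\hat V_n\) converges almost surely and in mean to a finite random limit as \(n\to\infty\).

b) There is one model in \(\mathcal M_q\) on which \(\hat V_n\to\infty\) almost surely for every \(N\) with \(\beta^qK\ge N^{q-1}\).

c) We have \(E|\hat V_n-v|\to0\) as \(\min(n,N)\to\infty\), on every model of \(\mathcal M_q\), if and only if \(q>1\) or \(\beta K<1\).

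**Proof:** a) By Lemma 7(a), it suffices to show that \(\sum\beta^nEZ_n[\varphi]<\infty\). For \(q=1\), the same lemma bounds this sum by \(H(\beta K)\).

Let \(q>1\). At each node let \(\xi\) be the positive part of the increase in \(\varphi\) from its parent. Then

\[
\xi\le d+d\sum_{l\ge0}2^l\,1\{\xi>2^ld\}.
\]

By (iii) and Markov's inequality, Lemma 9 applies to the \(l\)th indicator with \(\rho=2^{-lq}\). For \(1/q<\tau<1\) the resulting series converges, and \(EZ_n[\xi]\le C'\lambda^n\) with \(C'\) independent of \(n\) and \(N\). Summing the increases along each branch gives \(Z_n[\varphi]\le x+\sum_{i=1}^nZ_i[\xi]\). Hence

\[
EZ_n[\varphi]\le x+C'n\lambda^n. \tag{8}
\]

The hypothesis says that \(\beta(NK)^{1/q}<N\). Thus \(\beta\lambda<1\) when \(\tau\) is close enough to \(1/q\).

b) Let \(I_N\) be the set of odd multiples of \(2^{N-1}\). These sets partition the positive integers, and each has a divergent sum of reciprocals. For \(n\in I_N\) put \(y_n=(n(NK)^n)^{1/q}\).

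Let the state record the time and the current reward, which is initially zero. There are \(K\) actions. Whatever the past and the action, the reward at time \(n\ge1\) is \(dy_n\) with probability \(y_n^{-q}\), and zero otherwise. Its \(q\)th moment is \(d^q\), so the model is in \(\mathcal M_q\).

Fix \(N\) with \(\beta^qK\ge N^{q-1}\). For \(n\in I_N\), some one of the \((NK)^n\) nodes in generation \(n\) has a positive reward with probability at least \(1-e^{-1/n}\). These events are independent, so almost surely infinitely many occur. When the \(n\)th occurs,

\[
\hat V_{n+1}\ge\beta^nN^{-n}dy_n=dn^{1/q}\big(\beta^qKN^{1-q}\big)^{n/q}\ge dn^{1/q}.
\]

The rewards are nonnegative, so \(\hat V_n\) is nondecreasing and tends to infinity.

c) Necessity follows from (b). For sufficiency, when \(n\ge L\),

\[
E|\hat V_n-v|\le\sum_{i\ge L}\beta^iEZ_i[\varphi]+e_L(o)+|T^L0(o)-v|.
\]

The first term tends to zero as \(L\to\infty\), uniformly in all large \(N\). If \(\beta K<1\), this follows from Lemma 7(a). If \(q>1\), it follows from (8), since for fixed \(\tau<1\) we have \(\lambda=1\) for large \(N\). The third term also tends to zero with \(L\). For fixed \(L\), the second tends to zero by Lemma 7(b). Q.E.D.

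## 5. The Alternate Assumptions

Section 4 of [10] bounds the expected change in the signed reward and obtains uniform convergence of successive approximations. With one action per state, its assumptions reduce to

\[
\sum_tp(t|s)|r(t)|<\infty,\qquad\Big|\sum_tp(t|s)r(t)-r(s)\Big|\le d\qquad(s\in S). \tag{9}
\]

Let \(\mathcal M'(d)\) be the class of one-action models that satisfy (9) and have \(E|r(X_n)|<\infty\) for every \(n\). The return is \(v=\sum\beta^nEr(X_n)\). Here no discount factor is small enough to give an analog of Theorem 2.

**Theorem 11:** Let \(0<\beta<1\) and \(d>0\).

a) Suppose a procedure converges on every model of \(\mathcal M'(d)\) with bounded rewards. For any integer \(J\), any \(\eta>0\) and any \(0<\varepsilon<\beta d/(1-\beta)\), there is such a model on which \(R_\varepsilon(Y)\ge J\) with probability at least \(1-\eta\).

b) No estimator is unbiased on all of \(\mathcal M'(d)\).

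c) If the constant in (9) is not supplied, no procedure converges on all of \(\bigcup_{d>0}\mathcal M'(d)\).

**Proof:** Use the tree of section 3 with \(K=1\) and \(r_0=0\). The \(i\)th move, if it has *depth* \(n\) and *size* \(c\), now adds \(c2^{j_i}\) to the reward of every state of level at least \(n\) whose \(n\)th index is \(j_i\). Only states of height at least \(j_i\) are changed, so Lemma 3 applies.

Such a move adds \(c\) to the expected one-step change in reward at level \(n-1\), and leaves that change unaltered at other levels. It adds \(c\beta^n/(1-\beta)\) to \(v\).

Make the moves in pairs of equal depth and sizes \(c,-c\), with finitely many pairs at each depth. Each \(r_i\) is bounded and satisfies (9) with the current \(|c|\) as its constant. The limit is bounded on each level and satisfies (9) with constant zero. As in Theorem 5, Lemma 3 forces a convergent procedure to follow the successive returns with summable errors.

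For (a), use \(J\) pairs of depth 1 with \(c=d\).

For (b), use \(\lceil\beta^{-n}\rceil\) pairs with \(c=d\) at every depth \(n\). Any procedure converging on the bounded models then has \(\mathrm{TV}(Y)=\infty\) almost surely on some model of \(\mathcal M'(d)\). Apply this to the procedure in (3).

For (c), use one pair with \(c=\beta^{-n}\) at every depth \(n\). On the limit model, the announcements \(Y_{k_i}\) approach \(0\) and \(1/(1-\beta)\) alternately. They therefore do not converge in probability. Q.E.D.

## 6. Additional Remarks

The examples of section 3 use large rewards of both signs, and this is essential for Theorem 8(a). If the rewards of a model are bounded above or bounded below, its clipped values are eventually monotone and so have finite total variation. The estimator constructed in Theorem 8 is then unbiased on that model for every \(\beta\). This covers the inventory example of [10]. By contrast, the divergence in Theorem 10(b) occurs with nonnegative rewards.

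Theorem 8 concerns only integrability and expected work. We make no claim that its estimators have finite variance.

The results of sections 2 and 3 also hold for the Markov renewal processes of [10], with a transition query now returning the expected discount factor of that transition as well. The regularity assumption in [10] bounds these factors by a constant \(\beta<1\). The discount along any path of \(n\) transitions is then at most \(\beta^n\), which is all that Lemma 1 uses. Constant transition times give back the examples of section 3, so the bounds remain sharp.
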